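# A continuation method with $O(n\log(1/\varepsilon))$ expected pivots for sign-invariant monotone LCP based on a symmetric perturbed minimum function

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study linear complementarity problems (LCPs) of order $n$ in the sign-invariant model, where the data are arbitrary and the sign of each complementary pair is random. The classical bound on the expected number of pivots in this model is $O(n^2)$. We follow the zeros of a symmetric perturbed minimum function by principal pivots, using an auxiliary Gaussian right-hand side. For every monotone matrix $M$, the method makes at most $n+\frac{n}{2\pi}\ln(1+1/\varepsilon)$ pivots in expectation, and it attains relative residual $\varepsilon$ whenever the problem is solvable. An exact solution or a certificate of infeasibility takes $O(n^{3/2}\sqrt{\ln(2+\|M\|)})$ expected pivots if $M$ is monotone and integral, and $O(n\ln n)$ for Gaussian linear programs. For a $P$-matrix with condition number $\Gamma$, the exact solution takes $O(n^{3/2}\ln^{3/2}(n\Gamma))$ expected pivots. The bounds count pivots, not arithmetic operations.

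*Keywords:* continuation method, linear complementarity, $P_0$-matrix, principal pivoting, sign-invariant model

*MSC 2020:* 90C33, 90C49, 90C05, 68Q25

## 1. Introduction

Given a $P_0$-matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for $x\in\mathbb R^n$ with
$$x\ge0,\qquad y:=Mx+q\ge0,\qquad x^\top y=0. \tag{1}$$
Linear and convex quadratic programs are instances with a monotone matrix.

Pivoting methods for (1) can take exponentially many steps [16], while the counts observed in linear programming are roughly linear in the dimension. The sign-invariant model was developed to explain this. One fixes arbitrary data $(M,q)$ and solves LCP$(SMS,Sq)$, where $S$ is diagonal with independent uniform entries $\pm1$.

In this model, Adler [1] and Haimovich [11] showed that a parametric path along a fixed line has linear expected length; see also Megiddo [15]. This does not give an algorithm, because no solution is known at the start of the line. Lexicographic starting rules remove that difficulty at the cost of another factor of the dimension. In this way Todd [18] obtained $O(n^2)$ expected pivots for the LCP. For linear programs, Todd [18], Adler and Megiddo [3], and Adler, Karp and Shamir [2] obtained bounds quadratic in the smaller dimension, and [3] contains a matching lower bound for that algorithm. We know of no subquadratic bound on the expected number of pivots of a complete method in this model.

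Other results concern Newton-type methods. The average curvature of the central path over sign patterns is bounded in [7], [8]. For linear programs, $O(\sqrt n\ln(1/\varepsilon))$ Newton steps suffice in the worst case, both for interior-point methods [13] and for a smoothing method [6]. For $P$-matrices, the known worst-case bounds are polynomial in the handicap, which can be exponentially large [13], [14].

Our starting point is the non-interior continuation method of Fang [10]. It smooths the function
$$g(\mu,a,b):=\min\{\mu a+(1+\mu)b,\ (1+\mu)a+\mu b\}. \tag{2}$$
A related symmetric perturbation was used earlier in [12]. The random test problems of [10] are sign-invariant, and two features of (2) suit this model. First, the problem at $\mu=\infty$ is trivial for every $S$, so the start is free. Second, every basic solution is obtained by applying a resolvent $(B+\mu I)^{-1}$ to the right-hand side. For a Gaussian right-hand side, the expected number of pivots is therefore controlled by the angles through which the rows of these resolvents turn.

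We use (2) without smoothing and stop at a chosen value $\mu_*>0$. For $P$-matrices we may take $\mu_*=0$. With expectations over $S$ and the Gaussian vector, the algorithm has the following properties.

- (i) It is well-defined for every $P_0$-matrix and every $q$, with no nondegeneracy assumption, and it makes at most $n^2$ expected pivots.
- (ii) For a $P_*(\kappa)$-matrix the expected number of pivots is at most
$$n+\frac{n\sqrt{1+4\kappa}}{2\pi}\ln\Big(1+\frac1{\mu_*}\Big),$$
and the relative residual is at most $\mu_*\sqrt{1+4\kappa}$ if the problem is solvable. For monotone matrices and $\mu_*=10^{-10}$, the bound is less than $5n$.
- (iii) For a monotone matrix and sufficiently small $\mu_*$, it yields an exact solution or a certificate of infeasibility. If $M$ is also integral, this takes $O(n^{3/2}\sqrt{\ln(2+\|M\|)})$ expected pivots.
- (iv) For Gaussian linear programs with $n$ variables and constraints in total, the exact answer takes $O(n\ln n)$ expected pivots.
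- (v) For a $P$-matrix with condition number $\Gamma$ (Definition 2.2), the exact solution takes $O(n^{3/2}\ln^{3/2}(n\Gamma))$ expected pivots. A step-halving version solves $O(n^{3/2}\ln^{5/2}(n\Gamma))$ linear systems in expectation.

The algorithm is a principal pivoting method on a perturbed system, not a simplex method. Its pivots are more expensive to locate than those of [18] (Remark 3.2), and we claim no gain in arithmetic cost. For exact solutions with unrestricted real data our bound remains quadratic. For linear programs, the improvement over [2], [3], [18] concerns problems with comparable numbers of variables and constraints.

Section 2 collects preliminaries and the properties of (2). Section 3 presents the algorithm and shows that it is well-defined. Its complexity is analyzed in Section 4. Random test problems and conclusions occupy Sections 5 and 6.

We assume $n\ge2$ and write $N:=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the 2-norm, $e_i$ the $i$th unit vector, and $A^+$ the Moore–Penrose inverse of $A$. For $J,L\subseteq N$, $M_{JJ}$ is a principal submatrix and $J\triangle L$ is the symmetric difference. The empty matrix has determinant $1$ and norm $0$. A Gaussian vector has independent standard normal entries. All constants hidden in $O(\cdot)$ are absolute.

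## 2. Preliminaries and the symmetric perturbed minimum function

### 2.1. Preliminaries

**Definition 2.1.** A matrix $M$ is a $P_0$-matrix ($P$-matrix) if its principal minors are nonnegative (positive). It is a $P_*(\kappa)$-matrix, where $\kappa\ge0$, if
$$x^\top Mx\ge-4\kappa\sum_{i\in N}\max\{0,x_i(Mx)_i\}\qquad\text{for all }x\in\mathbb R^n .$$
The least such $\kappa$ is the handicap. For $\kappa=0$ the matrix is called monotone; it need not be symmetric.

Every $P_*(\kappa)$-matrix is a $P_0$-matrix [13]. If $B$ is monotone and $v^\top Bv=0$, then $(B+B^\top)v=0$. Hence, for monotone $B$,
$$\ker B=\ker B^\top,\qquad \operatorname{range}B=(\ker B)^\perp. \tag{3}$$

**Definition 2.2.** For a $P$-matrix $M$, let
$$\alpha:=\min_{\|x\|=1}\max_{i\in N}x_i(Mx)_i>0,\qquad \Gamma:=\frac{(1+\|M\|)^2}{\alpha}.$$

Thus $\alpha$ is the modulus of $x\mapsto Mx$ as a uniform $P$-function. Since $\alpha\le\|M\|$, we have $\Gamma\ge4$.

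**Lemma 2.3** (Edelman and Kostlan [9]). *Let $\rho(t)\in\mathbb R^n\setminus\{0\}$ be real analytic on an interval, and let $d$ be a Gaussian vector. The expected number of zeros of $\rho(t)^\top d$ in the interval is $1/\pi$ times the length of the curve $\rho(t)/\|\rho(t)\|$.*

### 2.2. The function and its basic solutions

Let $M$ be a $P_0$-matrix. Since $g(\mu,a,b)=\min\{a,b\}+\mu(a+b)$, the system
$$y=Mx+q,\qquad g(\mu,x_i,y_i)=0\quad(i\in N) \tag{4}$$
reduces to (1) at $\mu=0$. Put $H:=(I+M)^{-1}$, $p:=Hq$ and $w:=x+y$. Then $y=Mx+q$ is equivalent to
$$x=Hw-p,\qquad y=(I-H)w+p .$$

We call any $J\subseteq N$ a *basis*. Let $D_J$ be diagonal with entries $-1$ on $J$ and $1$ elsewhere. Let $C_J$ have the rows of $M$ on $J$ and the rows of $I$ elsewhere, and put $B_J:=C_JH$. Thus $B_J$ has the rows of $I-H$ on $J$ and the rows of $H$ elsewhere. The equations $y_i+\mu w_i=0$ for $i\in J$ and $x_i+\mu w_i=0$ for $i\notin J$ read
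$$(B_J+\mu I)w=D_Jp. \tag{5}$$
They imply $\{x_i,y_i\}=\{-\mu w_i,(1+\mu)w_i\}$. Consequently, a nonnegative solution of (5) gives a solution of (4).

**Lemma 2.4.** *Let $\mu>0$; if $M$ is a $P$-matrix, $\mu=0$ is also allowed. Let $p\in\mathbb R^n$ be arbitrary.*

(i) *We have*
$$\det(I+M)\det(B_J+\mu I)=\sum_{L\subseteq N}\det(M_{LL})\,\mu^{|L\triangle J|}(1+\mu)^{n-|L\triangle J|}>0. \tag{6}$$
*In particular, (5) has a unique solution $w^J$.*

(ii) *If $J'=J\triangle\{i\}$, then $w_i^{J'}$ is a negative multiple of $w_i^J$. If $w_i^J=0$, then $w^{J'}=w^J$.*

(iii) *If $M$ is monotone, then $B_J$ is monotone and $\|B_J\|\le1$.*

(iv) *If $M$ is a $P$-matrix, then*
$$(B_J+\mu I)^{-1}D_J=\sum_{L\subseteq N}\pi_L\,B_L^{-1}D_L, \tag{7}$$
*where $\pi$ is the probability vector proportional to $\det(M_{LL})\,(\mu/(1+\mu))^{|L\triangle J|}$. Moreover, $\|B_J\|\le\Gamma$ and $\|(B_J+\mu I)^{-1}\|\le\Gamma$.*

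*Proof.* (i) As $L$ varies, the $i$th row of the augmented matrix $[B_L\mid D_Lp]$ takes two values, whose sum is $(e_i^\top,0)$. The $i$th row of $[B_J+\mu I\mid D_Jp]$ is therefore $1+\mu$ times the value belonging to $J$ plus $\mu$ times the other value. By multilinearity, each $n\times n$ minor of this matrix is the sum over $L$ of the corresponding minors of $[B_L\mid D_Lp]$, with coefficients $\mu^{|L\triangle J|}(1+\mu)^{n-|L\triangle J|}$. Since $\det B_L=\det(M_{LL})/\det(I+M)$, the identity in (6) follows. All its terms are nonnegative. The term $L=\emptyset$ is positive if $\mu>0$, and the term $L=J$ is positive for a $P$-matrix.

(ii) Multiplying (5) by $D_J$ gives $(H+\Delta_J)w^J=p$, where $\Delta_J$ is diagonal with entries $-(1+\mu)$ on $J$ and $\mu$ elsewhere. The matrices for $J$ and $J'$ differ only in the entry $(i,i)$, which proves the second assertion. Their determinants have opposite signs by (i), and the numerators of $w_i^J$ and $w_i^{J'}$ in Cramer's rule coincide. This proves the first.

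(iii) For any $w$, put $x=Hw$. Then
$$\|(2H-I)w\|=\|x-Mx\|\le\|x+Mx\|=\|w\|.$$
Since $2B_J-I=D_J(2H-I)$, we get $\|2B_J-I\|\le1$, and both assertions follow.

(iv) Formula (7) follows from Cramer's rule and the expansion of minors in (i). Given $x$, choose $i$ with $\alpha\|x\|^2\le x_i(Mx)_i$. One of $x_i$ and $(Mx)_i$ equals $(C_Jx)_i$, so $\|C_J^{-1}\|\le(1+\|M\|)/\alpha$. Also $x_i(Mx)_i\le x_i((I+M)x)_i$, so $\|H\|\le1/\alpha$. Hence $B_J=C_JH$ and $B_J^{-1}=(I+M)C_J^{-1}$ have norm at most $\Gamma$. The last bound now follows from (7). $\square$

Formula (7) is analogous to the representation of a weighted least squares solution as an average of basic solutions [5].

## 3. The algorithm and its well-definedness

The algorithm first decreases $\mu$ from $\infty$ to $\mu_*$, with $p$ replaced by a Gaussian vector $d$. It then moves from $d$ to the true vector $Hq$ along a segment. Random starting systems play a similar role in polynomial homotopy methods [4].

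Put $\tau_*:=1/(1+\mu_*)$ and $A_J(\tau):=(1-\tau)I+\tau B_J$, and define
$$z^J(\theta):=\begin{cases}A_J(\theta\tau_*)^{-1}D_Jd,&0\le\theta\le1,\\[2pt] A_J(\tau_*)^{-1}D_J\big((2-\theta)d+(\theta-1)Hq\big),&1\le\theta\le2.\end{cases} \tag{8}$$
For $\tau=1/(1+\mu)$ we have $A_J(\tau)=\tau(B_J+\mu I)$. So for $\theta>0$, the vector $z^J(\theta)$ is a positive multiple of a solution of (5). Also $z^J(0)=D_Jd$.

**Algorithm 3.1** (A pivoting continuation method for $P_0$-LCP).

*Step 0.* Choose $\mu_*>0$, or $\mu_*\ge0$ if $M$ is a $P$-matrix. Draw a Gaussian vector $d$. Set $J_0:=\{i:d_i<0\}$, $\theta_0:=0$ and $k:=0$.

*Step 1.* Let $\theta_{k+1}$ be the largest $\theta\in[\theta_k,2]$ such that $z^{J_k}\ge0$ on $[\theta_k,\theta]$.

*Step 2.* If $\theta_{k+1}=2$, stop and return $J_k$ and $x:=H(\tau_*z^{J_k}(2)-q)$.

*Step 3* (Pivot). Let $i$ be the index with $z_i^{J_k}(\theta_{k+1})=0$. Set $J_{k+1}:=J_k\triangle\{i\}$ and $k:=k+1$. Go to Step 1.

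*Remark 3.2.* On $[1,2]$, Step 1 is the usual ratio test. On $[0,1]$, it asks for the next sign change among $n$ univariate polynomials of degree less than $n$, which are determined by the current basis. For $P$-matrices, Theorem 4.6 replaces this root computation by linear systems and step halving.

**Theorem 3.3.** *Let $M$ be a $P_0$-matrix. With probability one, Algorithm 3.1 is well-defined, stops after finitely many pivots, and returns a solution of (4) with $\mu=\mu_*$.*

*Proof.* We first show that almost surely, for every $J$:

(a) each component of $z^J$ is nonzero at $\theta=0$ and $\theta=1$, and has finitely many zeros in $[0,2]$;

(b) no two components of $z^J$ vanish at the same $\theta\in[0,2)$.

The components at $0$ and $1$ are nondegenerate normal variables. Each component is rational on $[0,1]$ and affine on $[1,2]$, which gives (a). For (b), solve (8) for $d$ in terms of $\theta<2$ and $z=z^J(\theta)$. The pairs $(\theta,z)$ with $z_i=z_j=0$ form a set of dimension $n-1$. Its image under this piecewise smooth map is a null set in $\mathbb R^n$.

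Initially $z^{J_0}(0)>0$, so $\theta_1>0$. Suppose that $\theta_{k+1}<2$. By (a), (b) and the maximality of $\theta_{k+1}$, exactly one component $z_i^{J_k}$ vanishes at $\theta_{k+1}$, and it is negative immediately to the right. By Lemma 2.4(ii), $z^{J_{k+1}}$ agrees with $z^{J_k}$ at $\theta_{k+1}$ and is positive immediately to the right. Hence $\theta_{k+2}>\theta_{k+1}$.

By (a), only finitely many values of $\theta_k$ are possible. At termination, $\tau_*z^{J_k}(2)$ is a nonnegative solution of (5) with $\mu=\mu_*$ and $p=Hq$. $\square$

If $\mu_*=0$, the output solves (1). The next theorem describes the output for $\mu_*>0$.

**Theorem 3.4.** (i) *Let $M$ be a $P_*(\kappa)$-matrix and let $(x^*,y^*)$ solve (1). Then the output $x$ and $y=Mx+q$ satisfy*
$$\|\min\{x,y\}\|\le\mu_*\sqrt{1+4\kappa}\,\|x^*+y^*\|. \tag{9}$$

(ii) *Let $M$ be monotone. There is $\mu_0>0$, common to all the problems LCP$(SMS,Sq)$, with the following property. Let $0<\mu_*<\mu_0$, let $J$ be the final basis, and let $u$ be the orthogonal projection of $D_JHq$ onto $\ker B_J$. If $u=0$, then $H(B_J^+D_JHq-q)$ solves (1). Otherwise $\xi:=Hu$ satisfies*
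$$\xi\ge0,\qquad M^\top\xi\le0,\qquad q^\top\xi<0,$$
*so that no $x\ge0$ has $Mx+q\ge0$. For integral data, $\mu_0$ can be chosen with bit length polynomial in the input length.*

Relative residuals in this paper are understood in the sense of (9).

*Proof.* (i) Write $\mu=\mu_*$, $w=x+y$, $w^*=x^*+y^*$ and $\delta_i=(x_i-x_i^*)(y_i-y_i^*)$. Since $\{x_i,y_i\}=\{-\mu w_i,(1+\mu)w_i\}$ and $w\ge0$,
$$\delta_i\le\mu(w_iw_i^*-w_i^2)\le\mu (w_i^*)^2/4 .$$
The $P_*(\kappa)$ property gives $\sum_i\delta_i\ge-\kappa\mu\|w^*\|^2$. Therefore $\|w\|^2-\|w\|\|w^*\|\le\kappa\|w^*\|^2$, and so $\|w\|\le\sqrt{1+4\kappa}\,\|w^*\|$. As $\min\{x,y\}=-\mu w$, (9) follows.

(ii) Take $p=Hq$. Each $w_i^L(\mu)$ is a rational function of $\mu$, and replacing the data by $(SMS,Sq)$ changes at most its sign. Choose $\mu_0$ so that each of these functions either vanishes identically or has no zero in $(0,\mu_0)$. For integral data, Cramer's rule gives integral numerators whose coefficients have polynomial bit length. Cauchy's root bound then gives the stated size of $\mu_0$.

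The final basis satisfies $w^J(\mu)\ge0$ on all of $(0,\mu_0)$. By (3),
$$w^J(\mu)=u/\mu+B_J^+D_Jp+o(1)\qquad(\mu\to0).$$
If $u=0$, we pass to the limit in (4).

Otherwise $u\ge0$. Put $\eta:=M\xi=u-\xi$. The equation $B_Ju=0$ says that $\eta$ vanishes on $J$ and $\xi$ vanishes off $J$. Thus $\xi,\eta\ge0$ and $\xi^\top M\xi=0$, whence $M^\top\xi=-\eta\le0$. Finally, $D_Ju=\eta-\xi=-(I+M)^\top\xi$, and so
$$0<\|u\|^2=u^\top D_JHq=-q^\top\xi.\qquad\square$$

## 4. Complexity analysis

Fix $(M,q)$. Let $\bar\nu$ be the expected number of pivots of Algorithm 3.1 on LCP$(SMS,Sq)$, taken over the signs $S$ and the independent vector $d$. Let $Z_i^J$ be the expected number of zeros of
$$\mu\mapsto e_i^\top(B_J+\mu I)^{-1}D_Jd\qquad\text{in }(\mu_*,\infty),$$
where $B_J$ is formed from $M$.

The first lemma adapts the counting argument of [1], [11], [18] to a curved path.

**Lemma 4.1.** *For every $P_0$-matrix,*
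$$\bar\nu\le n+2^{-n}\sum_{J\subseteq N}\sum_{i\in N}Z_i^J .$$

*Proof.* Replacing $(M,q)$ by $(SMS,Sq)$ replaces $B_J$ by $SB_JS$ and $Hq$ by $SHq$. The vectors (8) of the new problem are therefore $Sz^J(\theta)$, where $z^J$ is formed from $(M,q)$ and $\tilde d:=Sd$. The vector $\tilde d$ is Gaussian and independent of $S$. Fix it so that (a) and (b) in the proof of Theorem 3.3 hold.

Let $\mathcal T$ be the set of triples $(\theta,i,J)$ with $\theta<2$ and $z_i^J(\theta)=0$. This set does not depend on $S$. Call a triple compatible with $S$ if $Sz^J(\theta)\ge0$. By (b), each triple is compatible with exactly two matrices $S$. Each pivot made for $S$ gives two compatible triples, from the bases before and after it, and different pivots occur at different $\theta$. Hence the number of pivots, summed over all $S$, is at most $|\mathcal T|$.

Each $z_i^J$ has at most one zero in $[1,2)$, and the expected number of its zeros in $[0,1)$ is $Z_i^J$. Dividing by $2^n$ and averaging over $\tilde d$ completes the proof. $\square$

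To estimate $Z_i^J$, put $t=\ln\mu$ and
$$\rho:=(B_J^\top+\mu I)^{-1}e_i,\qquad u:=\rho/\|\rho\|,\qquad K:=\mu(B_J^\top+\mu I)^{-1}.$$
With primes denoting derivatives in $t$, we have $\rho'=-K\rho$, and hence
$$u'=-(I-uu^\top)Ku,\qquad K'=K-K^2. \tag{10}$$
Since $D_Jd$ is Gaussian, Lemma 2.3 gives
$$Z_i^J=\frac1\pi\int_{\ln\mu_*}^\infty\|u'\|\,dt. \tag{11}$$

**Theorem 4.2** (Prescribed accuracy). *For every $P_0$-matrix, $\bar\nu\le n^2$. If $M$ is a $P_*(\kappa)$-matrix and $\mu_*>0$, then*
$$\bar\nu\le n+\frac{n\sqrt{1+4\kappa}}{2\pi}\ln\Big(1+\frac1{\mu_*}\Big).$$

*Proof.* The numerator of $e_i^\top(B_J+\mu I)^{-1}D_Jd$ in Cramer's rule has degree $n-1$, with leading coefficient $\pm d_i$. Thus $Z_i^J\le n-1$, and Lemma 4.1 gives the first assertion.

For the second, let $f\in\mathbb R^n$, $w=(B_J+\mu I)^{-1}f$, $x=Hw$ and $y=Mx$. Then $\{x_j,y_j\}=\{f_j-\mu w_j,\ (1+\mu)w_j-f_j\}$ for every $j$. Expanding gives
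$$\big(2\mu(1+\mu)w_j-(1+2\mu)f_j\big)^2=f_j^2-4\mu(1+\mu)x_jy_j. \tag{12}$$
In particular, $4\mu(1+\mu)x_jy_j\le f_j^2$. The $P_*(\kappa)$ property therefore gives $-4\mu(1+\mu)x^\top y\le4\kappa\|f\|^2$. Summing (12) over $j$ and using $\mu w=K^\top f$, we obtain
$$\Big\|K-\frac{1+2\mu}{2(1+\mu)}I\Big\|\le\frac{\sqrt{1+4\kappa}}{2(1+\mu)}.$$
Adding a multiple of $I$ to $K$ does not change the expression for $u'$ in (10). Hence $\|u'\|$ obeys the same bound, and (11) yields
$$Z_i^J\le\frac{\sqrt{1+4\kappa}}{2\pi}\int_{\mu_*}^\infty\frac{d\mu}{\mu(1+\mu)}=\frac{\sqrt{1+4\kappa}}{2\pi}\ln\Big(1+\frac1{\mu_*}\Big).$$
Lemma 4.1 completes the proof. $\square$

An exact answer may require an exponentially small $\mu_*$, so we next seek bounds independent of $\mu_*$. For monotone matrices, the following lemma shows that, apart from a bounded total angle, $u$ turns only near the moduli of the eigenvalues of $B_J$. No normality of $B_J$ is needed.

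**Lemma 4.3.** *Let $M$ be monotone, and put $W(t):=\sum_\lambda e^{-|t-\ln|\lambda||}$, where the sum runs over the nonzero eigenvalues of $B_J$ with multiplicity. Then*
$$Z_i^J\le1+\frac4\pi\,\Xi_J,\qquad\text{where}\quad \Xi_J:=\int_{-\infty}^\infty\min\{1,W(t)^{1/4}\}\,dt .$$

*Proof.* Write $B=B_J^\top$, which is monotone by Lemma 2.4(iii), and put $E:=K-K^2$. Since $(I-K)v=BKv/\mu$,
$$(Kv)^\top(I-K)v\ge0\qquad\text{for all }v. \tag{13}$$
The same inequality holds for $K^\top$.

We first bound $\|E\|$. By (13), $\|2K-I\|\le1$, so $I-4E=(2K-I)^2$ has norm at most one. This gives $\|E\|\le1/2$, and also $2\|Ev\|^2\le v^\top Ev$ for all $v$. Summing over an orthonormal basis, we get
$$2\|E\|^2\le\operatorname{tr}E=\sum_\lambda\frac{\mu\lambda}{(\mu+\lambda)^2}\le\sum_\lambda\frac{\mu|\lambda|}{\mu^2+|\lambda|^2}\le W(t),$$
where we used $\operatorname{Re}\lambda\ge0$. Hence
$$\|E\|^{1/2}\le\min\{1,W(t)^{1/4}\}. \tag{14}$$

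Now put $a:=u^\top Ku$. By (13), the vectors $Ku$ and $K^\top u$ have squared norm at most $a$. Likewise, $(I-K)u$ and $(I-K^\top)u$ have squared norm at most $1-a$. As $K$ is invertible, $a>0$. If $a=1$ at some $t$, then $B\rho=0$ and so $Be_i=0$; in this case $u$ is constant and $Z_i^J=0$.

We may thus assume that $0<a<1$ for all $t$. Put $b:=\sqrt{a(1-a)}$. By (10),
$$\|u'\|^2=\|Ku\|^2-a^2\le b^2. \tag{15}$$
Using (10) again, together with $u^\top K^2u=a-u^\top Eu$, we find
$$a'=u^\top Eu-(\|Ku\|^2-a^2)-(u^\top K^2u-a^2)=2u^\top Eu-\|u'\|^2-b^2. \tag{16}$$

We have $|u^\top Eu|\le a+\|K^\top u\|\|Ku\|\le2a$. Since $E=(I-K)-(I-K)^2$, we also have $|u^\top Eu|\le2(1-a)$. Therefore
$$|u^\top Eu|\le\min\{4b^2,\|E\|\}\le2b\,\|E\|^{1/2}.$$
The function $\phi:=2\arcsin\sqrt a$ takes values in $(0,\pi)$ and satisfies $\phi'=a'/b$. By (15) and (16),
$$\|u'\|\le b\le4\|E\|^{1/2}-\phi' .$$
Integrating and applying (11) and (14) proves the lemma. $\square$

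**Theorem 4.4** (Exact answers for monotone problems). *Let $M$ be monotone. The following bounds hold for every $q$ and every $\mu_*$ allowed in Step 0.*

(i) *With $\chi_J:=(1+\|M\|)^2\max\{1,\|(M_{JJ})^+\|\}$,*
$$\bar\nu\le2n+\frac{4n}\pi\Big(8+2\ln n+2^{-n}\sum_{J\subseteq N}\ln\chi_J\Big).$$

(ii) *If $M$ has integer entries, then*
$$\bar\nu\le2n+23\,n^{3/2}\sqrt{1+\ln(1+\|M\|)} .$$

*Proof.* By Lemmas 4.1 and 4.3,
$$\bar\nu\le2n+\frac{4n}\pi\,2^{-n}\sum_J\Xi_J. \tag{17}$$
For an interval $U$ of length $\ell$ and a number $k\ge1$, direct integration gives
$$\int_{-\infty}^\infty\min\big\{1,(ke^{-\operatorname{dist}(t,U)})^{1/4}\big\}\,dt=\ell+2\ln k+8. \tag{18}$$

(i) Ordering the indices in $J$ first, we have
$$B_J=\begin{pmatrix}I&M_{J,N\setminus J}\\0&I\end{pmatrix}\begin{pmatrix}M_{JJ}&0\\0&I\end{pmatrix}H .$$
The two outer factors have inverses of norm at most $1+\|M\|$. Hence every positive singular value of $B_J$ is at least $1/\chi_J$. By (3), an eigenvector for a nonzero eigenvalue $\lambda$ is orthogonal to $\ker B_J$. Together with $\|B_J\|\le1$, this gives $1/\chi_J\le|\lambda|\le1$. Formula (18) with $U=[-\ln\chi_J,0]$ and $k=n$ now yields $\Xi_J\le\ln\chi_J+2\ln n+8$. Substituting in (17) proves (i).

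(ii) The product of the moduli of the nonzero eigenvalues of $B_J$ is the lowest nonzero coefficient of the polynomial $\det(B_J+\mu I)$. By (6), this coefficient is a positive integer divided by $\det(I+M)$. Thus
$$\sum_\lambda\ln(1/|\lambda|)\le\ln\det(I+M)\le n\ln(1+\|M\|).$$
For $j\ge1$, let $n_j$ be the number of eigenvalues with $e^{-j}<|\lambda|\le e^{1-j}$. Then
$$\sum_jj\,n_j\le T^2,\qquad\text{where}\quad T:=\sqrt{n(1+\ln(1+\|M\|))}.$$
The function $s\mapsto\min\{1,s^{1/4}\}$ is subadditive. Applying (18) to each interval $[-j,1-j]$ with $n_j\ge1$, we obtain
$$\Xi_J\le9\sum_{j:\,n_j\ge1}(1+\ln n_j).$$
For $j\le T$, the inequality $1+\ln s\le s$ gives $1+\ln n_j\le\ln(T/j)+jn_j/T$. For $j>T$, it gives $1+\ln n_j\le jn_j/T$. Moreover,
$$\sum_{1\le j\le T}\ln(T/j)\le\int_0^T\ln(T/s)\,ds=T .$$
Hence $\Xi_J\le18T$. Since $72/\pi<23$, (17) proves (ii). $\square$

For a general $P$-matrix the speed $\|u'\|$ can be large. We use instead the positivity of the weights in (7), which allows us to continue the basic solutions to complex values of the parameter.

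**Theorem 4.5** ($P$-matrices). *Let $M$ be a $P$-matrix and $\mu_*=0$. Then, for every $q$,*
$$\bar\nu=O\big(n^{3/2}\ln^{3/2}(n\Gamma)\big).$$

*Proof.* By Lemma 4.1, it suffices to show that $Z_i^J=O(\sqrt n\,\ln^{3/2}(n\Gamma))$. Let $T:=\lceil\ln(2\Gamma)\rceil$. If $T>n$, the bound $Z_i^J\le n-1$ is enough, so assume $T\le n$.

Use the parameter $s=\ln(\mu/(1+\mu))\in(-\infty,0)$. Let $r(s)^\top$ and $r_L^\top$ be the $i$th rows of $(B_J+\mu I)^{-1}D_J$ and $B_L^{-1}D_L$, and put $k_L:=|L\triangle J|$. By Lemma 2.4(iv),
$$r(s)=\frac{\sum_L\det(M_{LL})e^{k_Ls}\,r_L}{\sum_L\det(M_{LL})e^{k_Ls}},\qquad\|r_L\|\le\Gamma. \tag{19}$$
This formula extends $r$ meromorphically to $\mathbb C$. For real $s<0$ we have $\mu\le1/|s|$, and therefore
$$\|r(s)\|\ge\|B_J+\mu I\|^{-1}\ge(\Gamma+1/|s|)^{-1}. \tag{20}$$

If $s\le-T$, then $\mu\le1/\Gamma$. The normalized row has speed at most $\|(B_J+\mu I)^{-1}\|\le\Gamma$ with respect to $\mu$. By Lemma 2.3, this range contributes at most $1/\pi$ to $Z_i^J$. It remains to treat $[-T,0]$.

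*A partition.* For real $s$, let $m(s)$ be the logarithmic derivative of the denominator in (19). It is the mean of $k_L$ under the weights in (19), so it is nondecreasing with values in $[0,n]$. Call an interval with center $c$ and length $h$ *good* if
$$h\,\big(m(c+h)-m(c-h)\big)\le1/5,$$
and *bad* otherwise. Divide $[-T,0]$ into unit intervals, and halve bad intervals until all are good. Every interval with $h\le1/(5n)$ is good. Hence the final intervals have $h\ge1/(10n)$ and $|c|\ge1/(20n)$.

For a fixed dyadic length $h$, the intervals $(c-h,c+h)$ cover each point at most twice. So the number of bad intervals of that length is at most $\min\{10nh,\ T/h\}$. Summing over $h$, the final partition has at most $T+4\sqrt{10nT}=O(\sqrt{nT})$ intervals.

*Zeros in a good interval.* Let $L$ be random with the weights in (19) at $s=c$, and put $Y:=k_L-m(c)$. Then $\mathbb EY=0$, and
$$\ln\mathbb Ee^{hY}=\int_c^{c+h}(m(s)-m(c))\,ds\le1/5 .$$
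Likewise $\ln\mathbb Ee^{-hY}\le1/5$. For complex $\zeta$ with $|\zeta|\le h$, convexity gives $\mathbb E|e^{\zeta Y}|\le e^{1/5}$. Also
$$|\mathbb Ee^{\zeta Y}-1|\le\mathbb E\big(e^{h|Y|}-1-h|Y|\big)\le\mathbb E\big(e^{hY}+e^{-hY}-2\big)<1/2 .$$
Thus $r(c+\zeta)=\mathbb E(e^{\zeta Y}r_L)/\mathbb Ee^{\zeta Y}$ is holomorphic on a neighborhood of this disc, and its norm on the disc is at most $3\Gamma$.

Let $F(\zeta):=r(c+\zeta)^\top d$. By Jensen's formula, the number of zeros of $F$ in $|\zeta|\le h/2$ is at most $1/\ln2$ times the mean of $\ln|F(\zeta)/F(0)|$ over $|\zeta|=h$. On this circle,
$$\mathbb E_d\ln|F(\zeta)|\le\tfrac12\ln\mathbb E_d|F(\zeta)|^2\le\ln(3\Gamma).$$
By (20) and $\mathbb E\ln|d_1|>-1$, we have $\mathbb E_d\ln|F(0)|\ge-\ln(\Gamma+20n)-1$. Each good interval therefore contains $O(\ln(n\Gamma))$ zeros in expectation.

Summing over the partition gives $Z_i^J=O(\sqrt{nT}\,\ln(n\Gamma))$, as required. $\square$

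We now remove the root computations for $P$-matrices, with $\mu_*=0$. In the *step-halving version*, the first phase applies the following procedure to $[0,1]$, starting from $J_0$.

> Given an interval $[\theta,\theta']$ and a basis $J$ with $z^J(\theta)\ge0$, compute $z^J(\theta')$. If it is nonnegative, return $J$. If it has exactly one negative component $i$ and $z^{J\triangle\{i\}}(\theta')\ge0$, return $J\triangle\{i\}$. Otherwise reject the interval and process its two halves in order.

The second phase uses ratio tests as before.

**Theorem 4.6** (Linear systems). *For a $P$-matrix, the step-halving version almost surely returns the solution of LCP$(SMS,Sq)$. After $H$ has been computed, the expected number of linear systems it solves is*
$$O\big((1+\bar\nu)\ln(n\Gamma)\big)=O\big(n^{3/2}\ln^{5/2}(n\Gamma)\big).$$

*Proof.* We use $\tilde d$ and $z^J$ as in the proof of Lemma 4.1. Almost surely, no $z_i^J$ vanishes at a dyadic $\theta\in[0,1]$. For such $\theta$, the map $J\mapsto\operatorname{sign}z^J(\theta)$ is onto $\{\pm1\}^n$, since Algorithm 3.1 supplies a preimage for every $S$. It is therefore a bijection. Hence both versions hold the same basis at $\theta$, and this basis is uniformly distributed and independent of $\tilde d$.

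A rejected interval contains a pivot of Algorithm 3.1 in its interior. So, for each dyadic $h$, the expected number of rejected intervals of length $h$ is at most $\bar\nu$. We need a better bound for small $h$.

By Lemma 2.4(iv), $\|A_L(\tau)\|\le\Gamma$ for every $L$. Also
$$\|A_L(\tau)^{-1}\|=(1+\mu)\|(B_L+\mu I)^{-1}\|\le3\Gamma^2,$$
where we use $\|(B_L+\mu I)^{-1}\|\le\Gamma$ for $\mu\le2\Gamma$ and $\|B_L\|\le\Gamma$ for $\mu\ge2\Gamma$. Thus every $z^L$ is Lipschitz on $[0,1]$ with constant $\Lambda:=18\Gamma^5\|\tilde d\|$. The same is true of the continuous trajectory followed by Algorithm 3.1.

Let $J$ be the basis at the left end $\theta$ of a dyadic interval of length $h$. Suppose that $|z_j^J(\theta)|>\Lambda h$ for all $j$ except possibly one index $i$. Then the other components keep their signs on the interval, both along $z^J$ and along the trajectory. The basis at the right end is therefore $J$ or $J\triangle\{i\}$, and the procedure finds it. Rejection thus requires two components of $z^J(\theta)$ of modulus at most $\Lambda h$.

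Fix $J$ and the two indices. The corresponding rows of $A_J(\theta)^{-1}D_J$ form a $2\times n$ matrix whose singular values are at least $1/\Gamma$. If $\Pi$ is the orthogonal projection onto their span, the event implies
$$\|\Pi\tilde d\|^2\le648\,\Gamma^{12}h^2\|\tilde d\|^2 .$$
The ratio $\|\Pi\tilde d\|^2/\|\tilde d\|^2$ equals $1$ for $n=2$, and has distribution function $1-(1-s)^{(n-2)/2}$ on $[0,1]$ for $n>2$. In both cases it is at most $s$ with probability at most $ns$. Summing over pairs of indices and over the $1/h$ intervals, the expected number of rejected intervals of length $h$ is at most $324\,n^3\Gamma^{12}h$.

Summing the smaller of the two bounds over all dyadic $h$ gives $O(1+\bar\nu\ln(n\Gamma))$ expected rejections. The number of calls is one more than twice the number of rejections, and each call solves at most two systems. The second phase solves two systems per basis. Theorem 4.5 completes the proof. $\square$

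## 5. Random test problems

If the distribution of $(M,q)$ is unchanged by every map $(M,q)\mapsto(SMS,Sq)$, the bounds of Section 4 can be averaged over the data. We do this for two families. The results below are theorems; we report no numerical experiments.

Consider the linear program $\min\{c^\top v:Av\ge b,\ v\ge0\}$ with $A\in\mathbb R^{m\times l}$. Its optimality conditions are (1) with $n=m+l$ and
$$M=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$
Here $S$ changes the signs of rows of $(A,b)$ and of columns of $A$ together with the entries of $c$. As in [2], [3], [18], the average includes the sign patterns for which the program has no optimal solution.

**Corollary 5.1.** *Let $A=\bar A+\sigma G$, where $\|\bar A\|\le1$, $0<\sigma\le1$, and $G$ has independent standard normal entries. Let $b$ and $c$ be arbitrary, and randomize the signs by $S$. With $\mu_*$ as in Theorem 3.4(ii), Algorithm 3.1 finds an optimal primal–dual pair, or a certificate that none exists, in $O(n\ln(n/\sigma))$ expected pivots. In particular, if all entries of $A$, $b$ and $c$ are independent standard normal variables, it makes $O(n\ln n)$ expected pivots.*

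*Proof.* The positive singular values of $M_{JJ}$ are those of a submatrix of $A$. If this submatrix is nonempty, it almost surely has full rank $k$. Its least positive singular value is then at least the least singular value of any fixed $k\times k$ submatrix $A'$ of it. Sankar, Spielman and Teng [17] proved that, for any mean of $A'$,
$$\mathbb P(\|(A')^{-1}\|\ge s)\le\frac{2.35\sqrt k}{\sigma s}.$$
Since also $\mathbb E\|M\|\le1+n$, we get $\mathbb E\ln\chi_J=O(\ln(n/\sigma))$ for every $J$. Now apply Theorem 4.4(i). The last assertion is the case $\bar A=0$, $\sigma=1$, where the distribution of the data is already sign-invariant. $\square$

The second family is the affine part of the test problems in [10].

**Corollary 5.2.** *Let $M=A^\top A+B$, where $A$ is square and $B$ is skew-symmetric. Let the entries of $A$ and the entries of $B$ above the diagonal be uniform on $(-2,2)$, and let the entries of $q$ be uniform on $(-10,10)$, all independent. Then Algorithm 3.1 with $\mu_*=0$ solves (1) in $O(n\ln n)$ expected pivots.*

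*Proof.* The distribution is sign-invariant. Almost surely $M$ is a monotone $P$-matrix with $\|M\|\le6n^2$ and $\|(M_{JJ})^{-1}\|\le\|A^{-1}\|^2$ for all $J$.

A unit normal to the span of $n-1$ rows of $A$ has an entry of modulus at least $n^{-1/2}$. So the remaining row lies within distance $\delta$ of that span with probability at most $\delta\sqrt n/2$. The reciprocals of these $n$ distances are the norms of the columns of $A^{-1}$. Hence $\mathbb P(\|A^{-1}\|\ge s)\le n^2/(2s)$, and $\mathbb E\ln\chi_J=O(\ln n)$. Theorem 4.4(i) completes the proof. $\square$

*Remark 5.3.* The basis $J_0$ is uniformly distributed and independent of the data. Whenever the final basis is unique, it differs from $J_0$ in $n/2$ indices on average. The bound $O(n\ln n)$ is then within a logarithmic factor of what any sequence of single principal pivots from $J_0$ could achieve.

## 6. Conclusions

The symmetric perturbation of the minimum function gives a path that is common to all sign patterns and has a trivial starting point. In the sign-invariant model, following it takes $O(n)$ expected pivots per digit of accuracy for every monotone LCP. For exact answers, the expected number is subquadratic for integral monotone matrices with $\ln(2+\|M\|)=o(n)$ and for $P$-matrices with $\ln\Gamma=o(n^{1/3})$. It is $O(n\ln n)$ for Gaussian linear programs.

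We have not obtained a subquadratic bound for exact solutions that is independent of the data. Our arguments also do not cover the nonlinear $P_0$-functions considered in [10].
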